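# A Short Convergence Proof for the COSEM-ML and COSEM-MAP Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In emission tomography, an image is commonly estimated from Poisson counts by maximum likelihood (ML) or by maximum *a posteriori* (MAP) estimation. The EM algorithm [1] solves the ML problem slowly. Its ordered subsets version [2] is faster but need not converge, and relaxed versions such as [3] require a schedule of step sizes. The COSEM algorithms of Hsiao, Rangarajan and Gindi [4, 5] need no schedule. Like the incremental EM algorithm of Neal and Hinton [6], they store a table of complete data and refresh one subset of its rows at a time.

The main theorem of Rangarajan, Khurd, Hsiao and Gindi [7] is that COSEM-MAP, with a quadratic prior, converges to the unique MAP solution, and that COSEM-ML converges to an ML solution. Their argument shows that a complete data objective decreases, and then studies an iteration at which the decrease is exactly zero. In general there is no such iteration. Taking limits does not by itself repair the argument, because there are non-optimal fixed points on the boundary of the nonnegative orthant (Sec. 4). Moreover, when the ML solution is not unique, one must rule out drift along the solution set.

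Later work treats larger classes of algorithms. Gunawardana and Byrne [8] give conditions under which incremental EM converges in likelihood. Ahn, Fessler, Blatt and Hero [9] analyze incremental optimization transfer under regularity conditions on the surrogates, whereas the COSEM surrogate is singular on the boundary. Latafat, Themelis, Ahookhosh and Patrinos [10] allow boundary solutions under random subset selection, but their cyclic results require kernels with full domain. Chen, Fan and So [11] handle the boundary for non-incremental Bregman methods through a scaled Kurdyka–Łojasiewicz inequality. We know of no earlier complete proof of the theorem of [7] that includes boundary solutions and non-unique ML solutions.

This report proves that theorem from two inequalities. The first is the descent property of [6, 7], rederived in a few lines. The second concerns a divergence from a reference table, in which older rows receive smaller weights. The proof uses only log u ≤ u − 1, elementary convexity and compactness. It needs no analysis of fixed points or of the structure of the limit set, no joint convexity of the complete data objective, and no general convergence theorem.

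The weighted divergence has two precedents. With one subset, it reduces to the divergence behind the classical EM convergence proof of Csiszár and Tusnády [12] and Vardi, Shepp and Kaufman [13]. We also borrow their device of using a cluster point as the reference. Huang, Yuan, Mao and Yin [14] use the weights 1/L, 2/L, …, 1 in a Euclidean norm to analyze a cyclic incremental gradient method with L blocks. The step added here is to let the weights depend on the voxel, through each subset's share of a backprojection. This makes the divergence exactly monotone for COSEM-ML, however unbalanced the subsets are.

## 2 Statement of the Problem

Let $H$ be a nonnegative $M\times N$ system matrix, $g\ge0$ the data, and $f\ge0$ the image. The sensitivity of voxel $j$ is $D_j=\sum_iH_{ij}$. Any term carrying a factor $g_i=0$ is read as zero. For $a,b\ge0$ define

$$\phi(a,b)=a\log\frac ab-a+b,$$

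with $\phi(0,b)=b$, and $\phi(a,0)=\infty$ for $a>0$. Applying $\log u\le u-1$ to $u=\sqrt{b/a}$ and to $u=a/b$ gives

$$(\sqrt a-\sqrt b)^2\le\phi(a,b)\le(a-b)\left(\frac ab-1\right),\tag{1}$$

where the upper bound requires $b>0$.

Up to an additive constant, the objective to be minimized over $f\ge0$ is

$$E_{\rm inc}(f)=\sum_i\phi(g_i,[Hf]_i)+R(f),\qquad R(f)=\beta\sum_{jj'}w_{jj'}(f_j-f_{j'})^2,\tag{2}$$

where $w_{jj'}\ge0$ and $w_{jj}=0$. The ML problem has $\beta=0$ and the MAP problem has $\beta>0$. The *neighborhood graph* joins $j$ to $j'$ when $\beta(w_{jj'}+w_{j'j})>0$. We assume throughout:

- **(A1)** If $g_i>0$, then row $i$ of $H$ is nonzero.
- **(A2)** Every component of the neighborhood graph contains a voxel with $D_j>0$.

Both are implicit in [7]. Without (A1), the objective is infinite everywhere. For $\beta=0$, (A2) says that the numbers $D_j$, by which COSEM-ML divides, are positive. For $\beta>0$, it is necessary for a unique solution, since otherwise a constant could be added to $f$ on one component.

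On a sublevel set of $E_{\rm inc}$, each $[Hf]_i$ is bounded, and is bounded away from zero if $g_i>0$. Hence $f_j$ is bounded whenever $D_j>0$. The prior bounds differences between neighbors, so (A2) bounds the remaining voxels. Sublevel sets are therefore compact, $E_{\rm inc}$ is smooth on them, and a minimizer exists.

## 3 Complete data objective

A *table* is a nonnegative matrix $C$ with row sums $\sum_jC_{ij}=g_i$. For $f$ with $E_{\rm inc}(f)<\infty$, define

$$E_{\rm cmp}(C,f)=\sum_{ij}\phi(C_{ij},H_{ij}f_j)+R(f),\qquad C^{\rm sol}_{ij}(f)=g_i\frac{H_{ij}f_j}{[Hf]_i}.$$

In each row with $g_i>0$, substitute $H_{ij}f_j=C^{\rm sol}_{ij}(f)[Hf]_i/g_i$ inside the logarithm and use the row sum. This gives

$$E_{\rm cmp}(C,f)=E_{\rm inc}(f)+\sum_{ij}\phi\big(C_{ij},C^{\rm sol}_{ij}(f)\big).\tag{3}$$

Thus the two objectives have the same minimum value. The minimizers of $E_{\rm cmp}$ are the pairs $(C^{\rm sol}(\hat f),\hat f)$ with $\hat f$ minimizing $E_{\rm inc}$.

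## 4 COSEM-ML Algorithm

Let $S_1,\dots,S_L$ be any partition of the detector bins, extended periodically by $S_{t+L}=S_t$. We index sub-iteration $(k,l)$ of [7] by $t=kL+l$. As in the pseudocode there, we start from any $f^0>0$ and $C^0=C^{\rm sol}(f^0)$. For $t\ge1$, the table update is

$$C^t_{ij}=\begin{cases}C^{\rm sol}_{ij}(f^{t-1}),&i\in S_t,\\ C^{t-1}_{ij},&i\notin S_t,\end{cases}\qquad\quad B^t_j=\sum_iC^t_{ij}.\tag{4}$$

COSEM-ML then sets

$$f^t_j=B^t_j/D_j.\tag{5}$$

A small example shows what a proof must handle. Take $H=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $g=(1,0)$ and $L=1$. The ratio $f^t_2/f^t_1$ halves at every step, so the iterates never stop changing. The gradient at the minimizer $(1,0)$ is nonzero. The point $(0,\tfrac12)$ is fixed by the iteration but is not optimal.

## 5 COSEM-MAP Algorithm

COSEM-MAP keeps (4). It then minimizes $E_{\rm cmp}(C^t,\cdot)$ with the prior replaced by De Pierro's separable surrogate [15],

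$$\frac\beta2\sum_{jj'}w_{jj'}\left[(2f_j-f^{t-1}_j-f^{t-1}_{j'})^2+(2f_{j'}-f^{t-1}_j-f^{t-1}_{j'})^2\right].$$

By the parallelogram identity, this equals $R(f)+Q(f-f^{t-1})$, where $Q(u)=\beta\sum_{jj'}w_{jj'}(u_j+u_{j'})^2$. So the image update is

$$f^t=\arg\min_{f\ge0}G^t(f),\qquad G^t(f)=E_{\rm cmp}(C^t,f)+Q(f-f^{t-1}).\tag{6}$$

The function $G^t$ is an affine function plus $\sum_j(\kappa_jf_j^2-B^t_j\log f_j)$, where $\kappa_j=2\beta\sum_{j'}(w_{jj'}+w_{j'j})$. If $\kappa_j>0$, then $f^t_j$ is the larger root of a quadratic, which is formula (50) of [7]. If $\kappa_j=0$, then $D_j>0$ by (A2), and $f_j^t$ is given by (5). In particular, COSEM-ML is the case $\beta=0$ of (4) and (6).

The first-order conditions for (6) are

$$d^t_j\ge0,\qquad d^t_jf^t_j=B^t_j,\qquad\text{where } d^t=D+\nabla R(f^t)+\nabla Q(f^t-f^{t-1}).\tag{7}$$

Call a pair $(i,j)$ *active* if $g_iH_{ij}>0$. By induction, $C^t_{ij}>0$ and $f^t_j>0$ for every active pair, while $C^t_{ij}=0$ for all other pairs. All the updates are therefore well defined.

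## 6 Convergence Proof for COSEM-MAP

This section proves the following statement.

**Theorem 1.** *Assume (A1) and (A2), and let $\beta\ge0$. Then $E_{\rm cmp}(C^t,f^t)$ decreases to $\min E_{\rm inc}$, the values $E_{\rm inc}(f^t)$ have the same limit, and every cluster point of the bounded sequence $f^t$ minimizes $E_{\rm inc}$. If the minimizer $\hat f$ is unique, then $(C^t,f^t)\to(C^{\rm sol}(\hat f),\hat f)$. The minimizer is unique whenever the neighborhood graph is connected and $g\ne0$.*

### 6.1 Uniqueness of the MAP solution

Suppose the graph is connected and some $g_i>0$. If $x$ and $y$ are minimizers, each convex summand in (2) is affine on the segment between them. The prior terms then force $x-y$ to be a constant image. The strictly convex function $\phi(g_i,\cdot)$ forces $[H(x-y)]_i=0$. By (A1), $x=y$.

### 6.2 The change in $E_{\rm cmp}$ at each sub-iteration

Write $e_t=E_{\rm cmp}(C^t,f^t)\ge0$. By (3), the table update lowers $E_{\rm cmp}$ by exactly $\sum_{ij}\phi(C^{t-1}_{ij},C^t_{ij})$. Since $G^t(f)-\sum_j\kappa_jf_j^2$ is convex and $f^t$ minimizes $G^t$,

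$$E_{\rm cmp}(C^t,f^{t-1})=G^t(f^{t-1})\ge G^t(f^t)+\sum_j\kappa_j(f^t_j-f^{t-1}_j)^2.$$

As $G^t(f^t)\ge e_t$, we obtain the first of our two inequalities:

$$e_{t-1}-e_t\ge\sum_{ij}\phi(C^{t-1}_{ij},C^t_{ij})+\sum_j\kappa_j(f^t_j-f^{t-1}_j)^2.\tag{8}$$

So $e_t$ decreases to a limit $e_\infty$, and the right side of (8) tends to zero. By (3), every $f^t$ lies in the compact set $\Omega=\{f\ge0:E_{\rm inc}(f)\le e_0\}$.

Tables are bounded, so the lower bound in (1) gives $C^t-C^{t-1}\to0$. Also $f^t_j-f^{t-1}_j\to0$, by (8) if $\kappa_j>0$ and by (5) if $\kappa_j=0$. Each row of $C^t$ is the corresponding row of $C^{\rm sol}(f^s)$ for some $s$ with $t-L\le s<t$, and $C^{\rm sol}$ is uniformly continuous on $\Omega$. Hence

$$f^t-f^{t-1}\to0,\qquad C^t-C^{\rm sol}(f^t)\to0,\qquad d^t-D-\nabla R(f^t)\to0.\tag{9}$$

For an active pair, (7) gives $C^t_{ij}\le d^t_jf^t_j$. The ratio $C^t_{ij}/C^{\rm sol}_{ij}(f^t)$ is thus at most $d^t_j[Hf^t]_i/(g_iH_{ij})$, which is bounded. By (9) and the upper bound in (1), the sum in (3) tends to zero along the iterates. Therefore

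$$E_{\rm inc}(f^t)\to e_\infty.\tag{10}$$

### 6.3 The change in a weighted divergence at each sub-iteration

Fix any reference image $x\ge0$ with $E_{\rm inc}(x)<\infty$, and let $X=C^{\rm sol}(x)$. Define the backprojection $r_j$, and the share $p_{tj}$ of it due to subset $S_t$, by

$$r_j=\sum_i\frac{g_iH_{ij}}{[Hx]_i},\qquad p_{tj}\,r_j=\sum_{i\in S_t}\frac{g_iH_{ij}}{[Hx]_i}.\tag{11}$$

If $r_j=0$, take $p_{tj}=1/L$. For each $j$, the shares are nonnegative, have period $L$ in $t$, and sum to one over a period. Note that $\sum_iX_{ij}=r_jx_j$ and $\sum_{i\in S_t}X_{ij}=p_{tj}r_jx_j$.

For $t\ge L$, define the finite nonnegative quantity

$$V^t=\sum_j\ \sum_{t-L<m\le n\le t}p_{mj}K_{nj},\qquad K_{nj}=\sum_{i\in S_n}\phi(X_{ij},C^n_{ij}).\tag{12}$$

The weight of $K_{nj}$ is the combined share of $S_n$ and all older subsets. Our second inequality is

$$\boxed{\,V^{t+1}-V^t\le\sum_{i\in S_{t+1}}g_i\log\frac{[Hf^t]_i}{[Hx]_i}-\sum_jp_{t+1,j}\,d^t_j\,(f^t_j-x_j).\,}\tag{13}$$

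To prove it, compare the triangles of indices $(m,n)$ at times $t$ and $t+1$. The terms with $n=t+1$ enter, and their shares sum to one. The terms with $m=t+1-L$ leave, and each has share $p_{t+1,j}$. For $t-L<n\le t$, the rows in $S_n$ are the same in $C^n$ and $C^t$. Thus

$$V^{t+1}-V^t=\sum_jK_{t+1,j}-\sum_jp_{t+1,j}\sum_i\phi(X_{ij},C^t_{ij}).\tag{14}$$

Put $h_j=r_jx_j\log(x_j/f^t_j)$, with $h_j=0$ when $r_jx_j=0$. This is finite because $r_j>0$ implies $f^t_j>0$. The tables $X$ and $C^{t+1}$ have equal row sums, so (4) gives

$$\sum_jK_{t+1,j}=\sum_{i\in S_{t+1}}\ \sum_{j:\,X_{ij}>0}X_{ij}\log\frac{x_j[Hf^t]_i}{f^t_j[Hx]_i}=\sum_jp_{t+1,j}h_j+\sum_{i\in S_{t+1}}g_i\log\frac{[Hf^t]_i}{[Hx]_i}.\tag{15}$$

For the other term in (14), we claim that

$$\sum_i\phi(X_{ij},C^t_{ij})\ge h_j+d^t_j(f^t_j-x_j).\tag{16}$$

If $r_jx_j=0$, the left side is $B^t_j=d^t_jf^t_j$, and (16) holds because $d^t_jx_j\ge0$. Otherwise take $\lambda=x_j/f^t_j$ in

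$$\phi(a,b)-a\log\lambda-(1-\lambda)b=\phi(a,\lambda b)\ge0.$$

Setting $a=X_{ij}$ and $b=C^t_{ij}$, summing over $i$, and using (7) gives (16).

Substitute (15) and (16) into (14). The terms $h_j$, which are the only ones that can blow up as $f^t_j\to0$, cancel. What remains is (13).

### 6.4 Convergence to the minimum of $E_{\rm inc}$

Sum (13) over the $L$ times $s=t,\dots,t+L-1$. By (9) and the compactness of $\Omega$, replacing each $f^s$ by $f^t$ and each $d^s$ by $D+\nabla R(f^t)$ changes the right side by $o(1)$ as $t\to\infty$. Every bin occurs once and the shares sum to one, so

$$\begin{aligned}V^{t+L}-V^t&\le\sum_ig_i\log\frac{[Hf^t]_i}{[Hx]_i}+\big(D+\nabla R(f^t)\big)\cdot(x-f^t)+o(1)\\&\le E_{\rm inc}(x)-E_{\rm inc}(f^t)+o(1).\end{aligned}\tag{17}$$

The second line uses the convexity of $R$.

If $E_{\rm inc}(x)<e_\infty$, then (10) and (17) force $V^{kL}\to-\infty$, contradicting $V^t\ge0$. Since $x$ was arbitrary, $e_\infty=\min E_{\rm inc}$. By (10) and continuity on $\Omega$, every cluster point of $f^t$ is a minimizer. If the minimizer $\hat f$ is unique, compactness gives $f^t\to\hat f$, and (9) gives $C^t\to C^{\rm sol}(\hat f)$. This proves Theorem 1. ∎

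## 7 Convergence Proof for COSEM-ML

In the ML case, the same inequality gives convergence without uniqueness.

**Theorem 2.** *Let $\beta=0$, and assume (A1) and $D_j>0$ for all $j$. Then $(C^t,f^t)\to(C^{\rm sol}(x),x)$ for some minimizer $x$ of $E_{\rm inc}$ over $f\ge0$.*

### 7.1 Monotonicity of the weighted divergence

Take the reference image $x$ in Sec. 6.3 to be a cluster point of $f^t$. By Theorem 1 it is a minimizer. Since $\nabla E_{\rm inc}(x)=D-r$, the first-order conditions are

$$r_j\le D_j,\qquad r_jx_j=D_jx_j.\tag{18}$$

Here $d^t=D$. Applying $\log u\le u-1$ in (13), and then using (11) and (18), we get

$$V^{t+1}-V^t\le\sum_jp_{t+1,j}(r_j-D_j)(f^t_j-x_j)=\sum_jp_{t+1,j}(r_j-D_j)f^t_j\le0.\tag{19}$$

### 7.2 Convergence to a minimizer of $E_{\rm inc}$

Along a subsequence with $f^t\to x$, (9) shows that each of $C^t,\dots,C^{t-L+1}$ tends to $X$. For every $a\ge0$ we have $\phi(a,b)\to0$ as $b\to a$, so $V^t\to0$ along this subsequence. By (19), $V^t\to0$ along the whole sequence.

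Let $(i,j)$ be active, with $i\in S_l$. Then $p_{lj}>0$, and the terms with $m=n$ in (12) give $V^t\ge p_{lj}\,\phi(X_{ij},C^t_{ij})$. By (1), $C^t_{ij}\to X_{ij}$. For all other pairs, both entries are zero. Finally, (5) and (18) give

$$f^t_j=B^t_j/D_j\ \to\ r_jx_j/D_j=x_j.$$

This proves Theorem 2. ∎

## 8 Conclusions

Under (A1) and (A2), for any partition of the bins and any positive starting image, COSEM-ML converges to an ML solution. COSEM-MAP with the quadratic prior converges in objective value, and its iterates converge whenever the MAP solution is unique, which is the setting of [7]. Both results follow from the descent inequality (8) and inequality (13), and both allow solutions with zero voxels. We do not claim that $E_{\rm inc}(f^t)$ decreases monotonically, and we give no rate.

The proof also covers a known background $\bar s\ge0$ of scatter or randoms, an extension mentioned in [7]. Append a column $H_{i0}=\bar s_i$, hold $f_0=x_0=1$ fixed, and put $d^t_0=B^t_0$. Then $d_0^t$ is bounded and satisfies the two relations in (7). The extra terms in (13), (17) and (19) vanish, because they contain the factor $f^t_0-x_0=0$. Voxels fixed at zero in advance are handled in the same way, with their columns of $H$ and their $d^t_j$ set to zero.
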